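# Steepest descent can diverge on least squares problems in every separable uniformly convex space not isomorphic to a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study steepest descent in the norm of a Banach space $E$ for the objective $\frac12\|Au-b\|^2$, where $A:E\to\ell_2$ is linear and the data are exact. Let $E$ be separable, uniformly convex and not isomorphic to a Hilbert space. For every prescribed null sequence bounding the (nonsummable) step-sizes, we construct a compact injective $A$ such that, from a generic starting point, the residual tends to zero while the iterates are unbounded. The Armijo rule fails in the same way for $\|Au-b\|^r$ with any $r>2$. For the quadratic objective itself, constant steps and the Armijo rule fail if $E$ is also 2-uniformly convex, or is $\ell_p$ or $L_p$ with $1<p<\infty$, $p\ne2$. In these $\ell_p$ and $L_p$, exact line search fails from suitable starting points. The word "isomorphic" cannot be replaced by "isometric".

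**AMS subject classifications:** 90C25, 65J10, 46B15, 46C15, 46N10

**Key words:** steepest descent, least squares, metric gradient, complemented subspaces, Walsh system

## 1. Introduction

Many variational and inverse problems are posed in spaces such as $L_p$, where the natural descent direction is the metric gradient of Golomb and Tapia [7]. The first test for a method built on this direction is the linear least squares problem. In a Hilbert space steepest descent passes the test. If a solution exists, the iterates converge in norm, both for small constant steps [10] and for exact line search [13].

Gallego, Quintero and Riano [6] proved strong convergence in reflexive Banach spaces for six line search rules, assuming a uniformly convex objective. They contrast this hypothesis with the Hilbert case, where convexity suffices [4], and they motivate it by positive definite quadratic forms. However, a continuous uniformly convex quadratic form defines an equivalent inner product (see [3] for a more general fact). Their theorems therefore say nothing about least squares on a space that is not isomorphic to a Hilbert space. We show that convergence does fail there.

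Let $E$ be separable, uniformly convex and not isomorphic to a Hilbert space. In each of the first four results below, the operator $A$ is compact and injective and the data are exact. The objective is thus strictly convex with a unique minimizer. Its values tend to the minimum, but the iterates are unbounded.

* Theorem 1 treats $\frac12\|Au-b\|^2$ with nonsummable step-sizes bounded by a prescribed null sequence, for a residual set of starting points.
* Theorem 2 treats $\|Au-b\|^r$, $r>2$, with the Armijo rule, again for a residual set.
* Theorem 3 treats $\frac12\|Au-b\|^2$ with bounded nonsummable steps or the Armijo rule, for a residual set. Here $E$ must be 2-uniformly convex, or $\ell_p$ or $L_p$.
* Theorem 4 treats the other five rules of [6] in $\ell_p$ and $L_p$, for suitable starting points.
* Theorem 5 gives two non-Euclidean norms on $\ell_2$, arbitrarily close to the usual one. For one, small nonsummable steps give convergence on every such problem. For the other, the conclusion of Theorem 3 holds.

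The closest earlier result that we know concerns the nonreflexive space $\ell_1$, where steepest descent for least squares is matching pursuit. Bounded iterates would give the rate $O(1/n)$ for the objective, so the lower estimate of Livshitz and Temlyakov [12] yields an unbounded sequence there. In finite dimension, Ohta [14] showed that convex gradient flows are contractive only for Euclidean norms, and Richtárik and Qian [15] gave quadratics for which one step increases the distance to the solution. Bolte and Pauwels [1] constructed a nonquadratic convex function in the plane for which exact line search gives bounded, nonconvergent iterates. Positive results in Banach spaces use a uniformly convex penalty [2], or a different iteration carried out in the dual space [16].

Our mechanism is as follows. If the weights of a least squares problem are widely separated, the method solves the equations one at a time. Each time it performs a metric projection onto a hyperplane of the current subspace, and such a projection is *linear*. So the nonlinear iteration follows a sequence of linear projections. By the complemented subspaces theorem of Lindenstrauss and Tzafriri [11], these can be made unbounded whenever $E$ is not isomorphic to a Hilbert space.

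Section 2 describes the method and the step-size rules. Section 3 contains our assumptions and the Banach space geometry. The divergence theorems are proved in Section 4, and two auxiliary proofs are deferred to the appendix.

## 2. Steepest descent in Banach space

All spaces are real. We write $E'$ for the dual of $E$ and $B_E$ for the closed unit ball. For $0\neq g\in E'$, the Riesz map $R(g)$ is the unit vector with $\langle g,R(g)\rangle=\|g\|$. Assumption 1 below ensures that it exists and is unique. The metric gradient is $\nabla f(u)=\|f'(u)\|R(f'(u))$, and it is zero if $f'(u)=0$.

**Algorithm 1.** *Given $u_0\in E$, put $g_n=f'(u_n)$, $s_n=R(g_n)$ and*
$$u_{n+1}=u_n-\tau_n\nabla f(u_n)=u_n-\alpha_ns_n,\qquad \alpha_n=\tau_n\|g_n\|,\quad \tau_n>0 .$$

We call $(u_n)$ a *run* for $f$. If $g_n=0$, the run is constant from then on. We consider the following rules, where $\sigma\in(0,\frac12)$.

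1. *Diminishing steps:* $\tau_n\le\omega_n$ and $\sum\tau_n=\infty$, for a given positive sequence $\omega_n\to0$.
2. *Bounded steps:* $\tau_n\le\bar\tau$ and $\sum\tau_n=\infty$. This includes constant steps.
3. *Armijo rule:* for a fixed $\rho\in(0,1)$, $\tau_n$ is the largest of $1,\rho,\rho^2,\dots$ such that
$$f(u_n)-f(u_{n+1})\ge\sigma\alpha_n\|g_n\|.\tag{1}$$
4. *Minimization rule:* $\alpha_n$ minimizes $f(u_n-\alpha s_n)$. For strictly convex $f$ this coincides with the approximate minimization rule of [6].
5. *Goldstein rule:* (1) holds and $f(u_n)-f(u_{n+1})\le(1-\sigma)\alpha_n\|g_n\|$.
6. *Wolfe and strong Wolfe rules:* (1) holds, and $\langle g_{n+1},s_n\rangle$, respectively its absolute value, is at most $\mu\|g_n\|$ for a fixed $\mu\in(\sigma,1)$.

If $b=Au^*$, a translation reduces $\frac12\|Au-b\|^2$ to
$$q(u)=\tfrac12\|Au\|^2 .$$
A statement about generic $u_0$ is therefore also one about generic $u^*$, for a fixed starting point. Every quadratic form $F$ satisfies $\langle F'(u),u\rangle=2F(u)$ and
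$$F(u)-F(u-\alpha s)=\alpha\langle F'(u),s\rangle-\alpha^2F(s).\tag{2}$$
In particular, along a run for $q$,
$$q(u_n)-q(u_{n+1})\ge\tfrac12\alpha_n\|g_n\|\qquad\text{if }\tau_n\|A\|^2\le1.\tag{3}$$

## 3. General assumptions

**Assumption 1.** *The space $E$ satisfies:*

1. *$E$ is separable.*
2. *If $0\ne g\in E'$, $x_j\in B_E$ and $\langle g,x_j\rangle\to\|g\|$, then $(x_j)$ converges in norm.*

The second item holds in every uniformly convex space. It implies that $R$ is well defined and norm continuous on $E'\setminus\{0\}$, and that $E$ is reflexive, by James's theorem. We call $E$ *2-uniformly convex* if $\|\frac{x+y}2\|\le1-c\|x-y\|^2$ on $B_E$ for some $c>0$. This holds in $\ell_p$ and $L_p=L_p[0,1]$ for $1<p\le2$ [9].

The values of the objective cause no difficulty.

**Lemma 1.** *Let Assumption 1 hold, and let $f$ be convex and $C^1$ with a minimizer. Then $f(u_n)\to\min f$ along every Armijo run, and along every run that satisfies $\sum\tau_n=\infty$ and (1) for large $n$.*

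The proof, in the appendix, is the growth argument from greedy approximation [5]; see also [15, Theorem 3.1].

**Definition 1.** *A semi-orthogonal system is a finite or infinite sequence of unit vectors $d_k\in E$ and unit functionals $\zeta_k\in E'$, $k\ge1$, such that*
$$\langle\zeta_k,d_k\rangle=1,\qquad\langle\zeta_i,d_k\rangle=0\quad(i<k).$$
*Put $V_0=E$ and $V_k=\bigcap_{i\le k}\ker\zeta_i$. Let $P_k$ be the projection onto $V_k$ along $\operatorname{span}(d_1,\dots,d_k)$. The system is complete if the $d_k$ span a dense subspace and $\bigcap V_k=\{0\}$. It is unstable if $\sup_k\|P_k\|=\infty$.*

These are triangular versions of Auerbach systems; see [8]. For $j\le k$ we have $P_jP_k=P_kP_j=P_k$. By finite dimensionality there are $\gamma_k\in(0,1]$ and $\Gamma_k<\infty$ such that
$$\Big\|\sum_{i\le k}a_i\zeta_i\Big\|\ge\gamma_k\Big(\sum_{i\le k}a_i^2\Big)^{1/2},\qquad\|x-P_kx\|\le\Gamma_k\Big(\sum_{i\le k}\langle\zeta_i,x\rangle^2\Big)^{1/2}.$$
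We put $\gamma_0=1$. Some systems also satisfy, for a constant $K\ge1$,
$$\langle\zeta_i,s\rangle^2\le K\big(1-|\langle\zeta_k,s\rangle|\big)\qquad(i<k,\ s\in B_E).\tag{4}$$

**Lemma 2.** *Let Assumption 1 hold.*

1. *If $E$ is not isomorphic to a Hilbert space, it has a complete unstable semi-orthogonal system.*
2. *If $E$ is 2-uniformly convex, every semi-orthogonal system satisfies (4).*
3. *In $L_p$, $1<p<\infty$, $p\ne2$, the Walsh functions can be ordered so that, as both $d_k$ and $\zeta_k$, they form a complete unstable system satisfying (4).*

**Proof.** Items 2 and 3 are proved in the appendix. For item 1 we describe three ways of extending a system of finite length $k$.

(I) Given $x\in E$, we can bring $x$ into the span of the $d_j$. If $P_kx\neq0$, take $d_{k+1}=P_kx/\|P_kx\|$ and let $\zeta_{k+1}$ be a norming functional of it.

(II) Given $\varphi\in E'$, we can replace $V_k$ by $V_k\cap\ker\varphi$. If $\varphi|_{V_k}\ne0$, let $d_{k+1}$ be a unit vector of $V_k$ at which this restriction attains its norm. Let $\zeta_{k+1}$ be a norm preserving extension of $\varphi|_{V_k}/\|\varphi|_{V_k}\|$.

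(III) Given $m$, we can achieve $\|P_j\|>m$ for some $j$. Indeed, $V_k$ has finite codimension, so it is not isomorphic to a Hilbert space. The theorem of [11] states that a Banach space all of whose closed subspaces are complemented is isomorphic to a Hilbert space. Hence $V_k$ has an uncomplemented closed subspace $H$.

By separability, $H=V_k\cap\bigcap_i\ker\varphi_i$ for some sequence $(\varphi_i)$. Apply (II) to $\varphi_1,\varphi_2,\dots$ in turn. The ranges of the resulting projections decrease to $H$. If these projections were uniformly bounded, their pointwise weak limit along a free ultrafilter would exist by reflexivity, and it would be a bounded projection onto $H$. So their norms exceed $m$ after finitely many extensions.

Now use (I), (II) and (III) cyclically, with a dense sequence of vectors, a total sequence of functionals, and $m=1,2,\dots$. □

We also need a form of the Banach–Steinhaus theorem that tolerates compact errors.

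**Lemma 3.** *Let the system be complete and unstable, and let $S\subset E$ be $\sigma$-compact. Then the set*
$$\Omega=\{x:\ \sup_k\|P_k(x+w)\|=\infty\text{ for every }w\in S\}$$
*is residual.*

**Proof.** Its complement is a countable union of closed sets $C-W$, where $W$ is compact and $C=\{x:\sup_k\|P_kx\|\le m\}$. Choose indices $k_j$ and unit functionals $\psi_j$ with $\|P_{k_j}^*\psi_j\|\to\infty$, and put $\theta_j=P_{k_j}^*\psi_j/\|P_{k_j}^*\psi_j\|$.

Then $\theta_j\to0$ uniformly on $C$. Since $P_kd_i\in\{0,d_i\}$, also $\theta_j\to0$ at every $d_i$. By density, $\theta_j\to0$ uniformly on $W$. So the unit functionals $\theta_j$ tend to zero uniformly on $C-W$, and this set contains no ball. □

## 4. Divergent steepest descent algorithm

Let Assumption 1 hold. Given a semi-orthogonal system and weights $\varepsilon_j>0$ with $\varepsilon_{j+1}\le\varepsilon_j/2$ and $\sum\varepsilon_j\le L$, we put
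$$Au=\big(\sqrt{\varepsilon_j}\,\langle\zeta_j,u\rangle\big)_j,\qquad q(u)=\tfrac12\sum_j\varepsilon_j\langle\zeta_j,u\rangle^2.\tag{5}$$
Then $A$ is compact and $\|A\|^2\le L$. If the system is complete, $A$ is injective.

The next lemma shows that $P_ku_n$ hardly changes while the method solves the $k$-th equation.

**Lemma 4.** *Fix the system, an index $k$, and numbers $M\ge1$ and $\beta,\eta\in(0,1]$. There is $\kappa\in(0,\frac12]$, independent of the weights, with the following property.*

*Suppose that $\varepsilon_k\le\kappa\varepsilon_{k-1}$ and $\varepsilon_{k+1}\le\kappa\varepsilon_k$, when these indices occur. Let $u_a,\dots,u_b$ be consecutive iterates of a run for $q$. For $a\le n<b$, assume that $\|u_n\|\le M$, that $q(u_n)>\beta^2\varepsilon_k$, and that*
$$\tau_nL\le\kappa,\qquad\text{or}\qquad\text{(4) holds and }\tau_nKL\le\tfrac12.\tag{6}$$
*Put $h=8\gamma_{k-1}^{-1}(q(u_a)/\varepsilon_{k-1})^{1/2}$, or $h=0$ if $k=1$. Then*
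$$\sum_{a\le n<b}\alpha_n\le h+\frac{4M^3}{\beta^2},\qquad\|P_k(u_b-u_a)\|\le\|P_k\|h+\eta .$$

**Proof.** Write $\delta(s)=1-|\langle\zeta_k,s\rangle|$. By Assumption 1, a vector $s\in B_E$ with small $\delta(s)$ is close to $\pm d_k$. Since $P_kd_k=0$, there is $C\ge1$ such that
$$\|P_ks\|\le\frac{\eta\beta^2}{8M^3}+C\delta(s)\qquad(s\in B_E).\tag{7}$$
We set
$$\nu=\frac{\eta\beta^2}{36M^3C},\qquad\kappa=\min\Big\{\frac{\nu\gamma_{k-1}^2}{64M^2},\ \frac{\nu\beta^2}{4M^2}\Big\}.$$

Split $q=F+\frac12\varepsilon_k\langle\zeta_k,\cdot\rangle^2+T$, where $F$ collects the terms with $j<k$ and $T$ those with $j>k$. For $\|u\|\le M$,
$$(q-F)(u)\le M^2\varepsilon_k,\qquad\|(q-F)'(u)\|\le2M\varepsilon_k,\qquad\|T'(u)\|\le t:=\frac{\nu\beta^2\varepsilon_k}{2M}.$$
For $k\ge2$ we have
$$\|F'(u)\|\ge\gamma_{k-1}\big(\varepsilon_{k-1}F(u)\big)^{1/2}.\tag{8}$$
For $a\le n<b$ we have $\tau_nL\le\frac12$ and
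$$\|g_n\|\ge2q(u_n)/\|u_n\|\ge\beta^2\varepsilon_k/M.\tag{9}$$
Let $c$ be the first index $n\ge a$ such that $n=b$ or $\|F'(u_n)\|\le8M\varepsilon_k$. If $k=1$, then $c=a$.

*The steps $a\le n<c$ have small total length.* Here $\|g_n\|\ge\frac34\|F'(u_n)\|\ge6M\varepsilon_k$. Thus
$$\langle F'(u_n),s_n\rangle\ge\|g_n\|-2M\varepsilon_k\ge\tfrac23\|g_n\|.$$
Since $\tau_nF(s_n)\le\frac14$, (2) and (8) give
$$F(u_n)-F(u_{n+1})\ge\tfrac5{12}\alpha_n\|g_n\|\ge\tfrac14\alpha_n\gamma_{k-1}\big(\varepsilon_{k-1}F(u_n)\big)^{1/2}.$$
We use $x-y\le2\sqrt x(\sqrt x-\sqrt y)$ and telescope, obtaining
$$\sum_{a\le n<c}\alpha_n\le h.\tag{10}$$

*The steps $c\le n<b$ are on average parallel to $d_k$.* We may assume $c<b$, and all sums below are over this range. By (8) and the choice of $\kappa$, we have $F(u_c)\le\nu\varepsilon_k$. Hence $q(u_c)\le2M^2\varepsilon_k$, and (3) and (9) give
$$\sum\alpha_n\|g_n\|\le4M^2\varepsilon_k,\qquad\sum\alpha_n\le4M^3/\beta^2.\tag{11}$$

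Put $\delta_n=\delta(s_n)$. Since $F'(u_n)$ vanishes at $d_k$, evaluating $g_n$ at $d_k$ gives $\varepsilon_k|\langle\zeta_k,u_n\rangle|\le\|g_n\|+t$. By (9), $2t\le\nu\|g_n\|$. Therefore
$$\langle F'(u_n),s_n\rangle\ge\|g_n\|-(\|g_n\|+t)(1-\delta_n)-t\ge(\delta_n-\nu)\|g_n\|.$$
Either alternative in (6) gives $\tau_nF(s_n)\le\nu+\delta_n/4$. By (2),
$$F(u_n)-F(u_{n+1})\ge\alpha_n\|g_n\|\big(\tfrac12\delta_n-2\nu\big).$$
Summing and using (11), we get $\sum\alpha_n\|g_n\|\delta_n\le18M^2\nu\varepsilon_k$. By (9), $\sum\alpha_n\delta_n\le18M^3\nu/\beta^2$. Now (7) and (11) give
$$\sum\alpha_n\|P_ks_n\|\le\tfrac12\eta+\tfrac12\eta .$$
Together with (10) and (11), this proves both assertions. □

**Proposition 1.** *Let the system be complete and unstable, let $L\in(0,1]$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. There are weights in (5) and a residual set $\Omega\subset E$ with the following property.*

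*A run for $q$ is unbounded if $u_0\in\Omega$, $q(u_n)\to0$, and one of the following holds for all large $n$ with $u_n\ne0$:*

* *(a) $\tau_n\le\omega(q(u_n))$;*
* *(b) the system satisfies (4) and $\tau_nKL\le\frac12$.*

**Proof.** Choose a nonincreasing sequence $\beta_k\in(0,1]$ such that
$$2\beta_k\Gamma_k\le1,\qquad8\beta_k\|P_{k+1}\|\le2^{-k-1}\gamma_k .$$
Let $\kappa_k$ be given by Lemma 4 for $M=k$, $\beta=\beta_k$ and $\eta=2^{-k}$. Then choose the weights successively so that
$$\varepsilon_1\le L/2,\qquad\varepsilon_{k+1}\le\min\{\kappa_k,\kappa_{k+1}\}\varepsilon_k,\qquad\omega(\varepsilon_k)\le\kappa_{k+1}.$$
For $k\geq2$ put
$$\Theta_k=\frac{k}{\beta_k^2\varepsilon_k}\Big(\frac{8\beta_{k-1}}{\gamma_{k-1}}+\frac{4k^3}{\beta_k^2}\Big).$$

The linear map $q':E\to E'$ is compact, and $g\mapsto\|g\|R(g)$ is continuous. Hence the closed convex hull $D$ of $\nabla q(B_E)$ is compact and symmetric. The sets
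$$W_k=k\Theta_kP_k(D)\cap2^{1-k}B_E,\qquad W=\Big\{\sum_{k\ge2}w_k:\ w_k\in W_k\Big\}$$
are compact and contain $0$. Let $\Omega$ be the set given by Lemma 3 for $S=\bigcup_{j\ge1}(jD+W)$.

Consider a *bounded* run with $q(u_n)\to0$ that satisfies (a) or (b). We must show that $u_0\notin\Omega$.

Choose $N$ such that, for $n\ge N$ with $u_n\neq0$, the assumed condition holds and $\tau_nL\le\frac12$. By (3), $q(u_n)$ is nonincreasing for $n\geq N$. Let $n_k$ be the first $n\ge N$ with $q(u_n)\le\beta_k^2\varepsilon_k$, and fix an integer $k_0\ge\max\{1,\sup_n\|u_n\|\}$.

For $k>k_0$, Lemma 4 applies with $a=n_{k-1}$, $b=n_k$ and $h\le8\beta_{k-1}/\gamma_{k-1}$. Indeed, in case (a) these steps satisfy $\tau_nL\le\omega(\varepsilon_{k-1})\le\kappa_k$. Therefore
$$w_k:=P_k(u_{n_k}-u_{n_{k-1}})\qquad\text{satisfies}\qquad\|w_k\|\le2^{1-k}.$$
The length estimate and (9) show that the sum of the $\tau_n$ over these steps is at most $\Theta_k$. Since $\nabla q(u_n)\in kD$, we obtain $w_k\in W_k$. Also $u_{n_{k_0}}-u_0\in jD$ for some $j$. Thus
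$$w:=u_{n_{k_0}}-u_0+\sum_{k>k_0}w_k\in S .$$

We have $P_kw_j=P_k(u_{n_j}-u_{n_{j-1}})$ for $j\le k$, and $P_kw_j=w_j$ for $j>k$. Consequently
$$P_k(u_0+w)=P_ku_{n_k}+\sum_{j>k}w_j\qquad(k>k_0).$$
Finally,
$$\|u_{n_k}-P_ku_{n_k}\|\le\Gamma_k\big(2q(u_{n_k})/\varepsilon_k\big)^{1/2}\le1.$$
Hence $\sup_k\|P_k(u_0+w)\|<\infty$, and $u_0\notin\Omega$. □

We now go through the step-size rules.

**Theorem 1.** *Let $E$ satisfy Assumption 1 and not be isomorphic to a Hilbert space. For every positive sequence $\omega_n\to0$, there are a compact injective $A:E\to\ell_2$ and a residual set $\Omega\subset E$ with the following property. Every run for $q=\frac12\|A\cdot\|^2$ with $u_0\in\Omega$, $\tau_n\le\omega_n$ and $\sum\tau_n=\infty$ satisfies*
$$q(u_n)\to0,\qquad\sup_n\|u_n\|=\infty .$$

**Proof.** Apply Lemma 2 and Proposition 1 with $L=1$ and $\omega(t)=\sup\{\omega_n:5^{-n}\le t\}$. By (3) and Lemma 1, $q(u_n)\to0$. For large $n$,
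$$\|Au_{n+1}\|\ge(1-\tau_n\|A\|^2)\|Au_n\|\ge\tfrac12\|Au_n\|.$$
So either the run reaches $0$, or $q(u_n)\ge5^{-n}$ for large $n$. In both cases condition (a) holds. □

**Theorem 2.** *Let $E$ satisfy Assumption 1 and not be isomorphic to a Hilbert space. There are a compact injective $A:E\to\ell_2$ and a residual set $\Omega\subset E$ with the following property. For every $r>2$ and all Armijo parameters, the Armijo run for $f(u)=\|Au\|^r$ from any $u_0\in\Omega$ is unbounded, although $f(u_n)\to0$.*

**Proof.** Apply Lemma 2 and Proposition 1 with $L=1$ and $\omega(t)=1/\log(e+1/t)$. Lemma 1 gives $q(u_n)\to0$. Since $\nabla f=r\|A\cdot\|^{r-2}\nabla q$, the sequence is a run for $q$ with step-sizes at most $r(2q(u_n))^{(r-2)/2}$. This is at most $\omega(q(u_n))$ for large $n$. □

**Theorem 3.** *Let $E$ be either $\ell_p$ or $L_p$ with $1<p<\infty$, $p\ne2$, or a separable 2-uniformly convex space not isomorphic to a Hilbert space. Let $\bar\tau\ge1$ and $L_0>0$. There are a compact injective $A:E\to\ell_2$ with $\|A\|^2\le L_0$ and a residual set $\Omega\subset E$ with the following property.*

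*Every run for $q=\frac12\|A\cdot\|^2$ from $u_0\in\Omega$ that follows the Armijo rule, or has $\tau_n\le\bar\tau$ and $\sum\tau_n=\infty$, is unbounded, although $q(u_n)\to0$.*

**Proof.** We may assume $L_0\le1/\bar\tau$. Then $\tau_n\le\bar\tau$ and $q(u_n)\to0$ for all these runs, by (3) and Lemma 1.

For $L_p$ and for 2-uniformly convex spaces, Lemma 2 gives a complete unstable system satisfying (4). We apply Proposition 1(b) with $L=\min\{L_0,1/(2K\bar\tau)\}$.

There remains $\ell_p$ with $p>2$. Let $p'<2$ be the conjugate exponent. By Lemma 2(3), for each $m$ there is a space $X_m$ of dyadic step functions, isometric to some $\ell_p^N$, whose Walsh basis can be ordered so that $\|P_j\|\ge m$ for some $j$. Denote this projection by $Q_m$.

We claim that there are a positive definite quadratic form $q_m\le\frac12\|\cdot\|^2$ on $X_m$ and numbers $\kappa_m,\lambda_m>0$ such that the following holds.

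(∗) Let $(x_n)$ be a run for $q_m$, bounded by $m$, with $q_m(x_n)\to0$. If its step-size is at most $\kappa_m$ whenever $q_m(x_n)>\lambda_m$, then $\|x_n-Q_mx_0\|\le2$ for some $n$.

To prove this, take $\beta,\eta$ so small that $2\beta\Gamma_j\le1$ and
$$\|P_j\|\big(8\beta\|P_k\|/\gamma_{k-1}+\eta\big)\le1/j\qquad(k\le j).$$
Let $\kappa_m$ be the least of the constants in Lemma 4 for $k\le j$ and $M=m$. Define $q_m$ by (5) with $\varepsilon_k=\kappa_m^k$ and $L=1$, and put $\lambda_m=\beta^2\varepsilon_j$. Let $n_0=0$, and let $n_k$ be the first index with $q_m(x_n)\le\beta^2\varepsilon_k$. Lemma 4 gives
$$\|P_j(x_{n_j}-x_0)\|\le\sum_{k\le j}\|P_j\|\,\|P_k(x_{n_k}-x_{n_{k-1}})\|\le1.$$
Since also $\|x_{n_j}-P_jx_{n_j}\|\le1$, (∗) follows.

Identify $\ell_p$ with the $\ell_p$-sum of the $X_m$, and write $u=(u^m)$. Put $q(u)=\sum t_mq_m(u^m)$, where
$$0<t_m\le2^{-m}L_0,\qquad\bar\tau\,t_m^{p'-1}(m^2/\lambda_m)^{2-p'}\le\kappa_m .$$
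This form equals $\frac12\|Au\|^2$ for a compact injective $A$ with $\|A\|^2\le L_0$.

The $m$-th component of $\nabla q(u_n)$ is $\|g_n\|^{2-p'}\|g_n^m\|^{p'-1}R(g_n^m)$. So $(u_n^m)_n$ is a run for $q_m$ with step-sizes
$$\tau_nt_m\big(\|g_n\|/\|g_n^m\|\big)^{2-p'}.$$
Suppose that $\sup_n\|u_n\|\le m$. Then $\|g_n\|\le m$, and $\|g_n^m\|\ge t_m\lambda_m/m$ whenever $q_m(u_n^m)>\lambda_m$. Hence (∗) applies.

A bounded run therefore has $\sup_m\|Q_mu_0^m\|<\infty$. Since $\|Q_m\|\to\infty$, the Banach–Steinhaus theorem confines such $u_0$ to a meagre set. □

**Remark 1.** In $L_p$ the objective is $\frac12\|\phi*u\|_2^2$, where $*$ denotes convolution on the dyadic group and $\phi=\sum\sqrt{\varepsilon_k}\,d_k$ is a continuous kernel on that group. So the example is a deconvolution problem, and its divergence reflects that of a rearranged Walsh series.

**Theorem 4.** *Let $E$ be $\ell_p$ or $L_p$, with $1<p<\infty$ and $p\ne2$. There are a compact injective $\tilde A:E\to\ell_2$ and a starting point such that the run for $f=\frac12\|\tilde A\cdot\|^2$ with the minimization rule is unbounded, although $f(u_n)\to0$. The same run satisfies the Goldstein, Wolfe and strong Wolfe rules for all admissible parameters.*

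**Proof.** We add one stiff variable, which keeps the exact steps short. Put $a=1/(p-1)\ne1$, $I=[\frac12,2]$ and
$$\bar\tau=\max_{c\in I}\frac{c^{a+1}+1}{c^{2a}} .$$
Take $A$, $q$ and $\Omega$ from Theorem 3, with a small $L_0\le1$ to be fixed below. Choose $x_0\in\Omega$.

For $\ell_p=\mathbb R\oplus_p\ell_p$, let $f(t,x)=\frac12t^2+q(x)$. For $L_p$, which is isometric to $L_p\oplus_pL_p$, let
$$f(v,x)=\tfrac12\Big(\int v\Big)^2+q\Big(v-\int v\Big)+q(x).$$
In both cases $f$ has the required form. In the second case, a run starting with a constant function $v=t$ keeps $v$ constant, and $f=\frac12t^2+q(x)$ along it. So one computation covers both cases.

At a point $(t,x)$, put $g=q'(x)$, $s=R(g)$, $c=|t|/\|g\|$ and $\chi=\|As\|^2\le L_0$. Suppose that $g\neq0$ and $c\in I$. The Riesz map of $f'(t,x)$ is a positive multiple of $(c^a\operatorname{sgn}t,\,s)$. Exact minimization along this direction gives
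$$x^+=x-\theta\nabla q(x),\qquad\theta=\frac{c^{a+1}+1}{c^{2a}+\chi},\qquad|t^+|=\|g\|\,\frac{|c^a-c\chi|}{c^{2a}+\chi}.$$
Thus $\theta\le\bar\tau$, and $\theta$ has a positive lower bound depending only on $p$. Also $\|g^+-g\|\le L_0\bar\tau\|g\|$. For small $L_0$ we therefore have $g^+\ne0$ and
$$c^+=c^{-a}\big(1+O(L_0)\big),\tag{12}$$
where the implied constant depends only on $p$.

We claim that some $t_0$ gives $c_n\in I$ for all $n$. If $a<1$ and $L_0$ is small, (12) shows that $I$ is invariant, so any $t_0$ with $c_0\in I$ will do.

If $a>1$ and $L_0$ is small, then $c=\frac12$ gives $c^+>2$, and $c=2$ gives $c^+<\frac12$. Let $J_0=\|g_0\|I$, where $g_0=q'(x_0)$. Suppose that $J_n$ is a compact interval of values $t_0$ on which $c_0,\dots,c_n$ lie in $I$, and that $c_n(J_n)=I$. Then $c_{n+1}$ is continuous on $J_n$ and takes values on both sides of $I$. Hence it maps some compact subinterval $J_{n+1}$ onto $I$. Any $t_0\in\bigcap J_n$ proves the claim.

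For this $t_0$, the sequence $(x_n)$ is a run for $q$ with nonsummable step-sizes at most $\bar\tau$. By Theorem 3 it is unbounded and $q(x_n)\to0$. Since $|t_n|\le2\|q'(x_n)\|$, also $f(u_n)\to0$.

Finally, an exact step on a quadratic lowers $f$ by $\frac12\alpha_n\|f'(u_n)\|$ and makes the new directional derivative zero. So it satisfies the other three rules. □

It remains to examine spaces isomorphic to a Hilbert space. Below, $|\cdot|$ denotes the usual norm of $\ell_2$ and the corresponding operator norm.

**Theorem 5.** *For every $\epsilon>0$, there are two norms on $\ell_2$, each within a factor $1+\epsilon$ of $|\cdot|$, with the following properties.*

1. *The first is uniformly convex and does not come from an inner product. For every bounded $A:\ell_2\to\ell_2$, every run for $q$ with $\sum\tau_n=\infty$ and $\tau_n|A|^2\le1$ for large $n$ converges in norm to a minimizer.*
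2. *The second is 2-uniformly convex, and the conclusion of Theorem 3 holds for it.*

**Proof.** 1. Take $\ell_p^2\oplus_2\ell_2$ with $p\ne2$ close to $2$. Let $\Pi$ be the projection onto the first summand, and put $G=A^*A$. For $p$ close enough to $2$,
$$\nabla q(u)=Gu+\varphi(\Pi Gu),\qquad|\varphi(y)|\le|y|/4 .$$
After discarding some iterates, we may assume $\tau_n|G|\le1$ for all $n$. Put $U_{n,m}=\prod_{m\le j<n}(\mathrm{Id}-\tau_jG)$.

For $\lambda\in[0,|G|]$, the nonnegative series $\sum_{n\ge m}\tau_n\lambda\prod_{m\le j<n}(1-\tau_j\lambda)$ telescopes and has sum at most $1$. The spectral theorem gives $\sum_{n\ge m}\tau_n|(GU_{n,m}x,y)|\le|x||y|$. Since $\Pi$ has rank two,
$$\sum_{n\ge m}\tau_n|\Pi GU_{n,m}x|\le2|x|.$$
Put $a_n=\tau_n|\Pi Gu_n|$ and $e_n=-\tau_n\varphi(\Pi Gu_n)$, so that $|e_n|\le a_n/4$ and
$$u_n=U_{n,0}u_0+\sum_{j<n}U_{n,j+1}e_j.\tag{13}$$
It follows that $\sum_{n\le N}a_n\le2|u_0|+\frac12\sum_{n<N}a_n$ for all $N$. Hence $\sum|e_n|<\infty$.

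The $U_{n,m}$ are contractions, and as $n\to\infty$ they converge strongly to the orthogonal projection onto $\ker G$. By (13) and dominated convergence, $u_n$ converges to a point of $\ker G$.

2. In $\mathbb R^n$, with $n$ even, let $T$ multiply $\mathbf 1=(1,\dots,1)$ by $n^{-1/4}$ and fix $\mathbf 1^\perp$ pointwise. For the standard basis $(b_k)$, put
$$d_k=Tb_k/|Tb_k|,\qquad\zeta_k=|Tb_k|\,T^{-1}b_k .$$
This system is biorthogonal, and $|\zeta_k-d_k|^2=|\zeta_k|^2-1\le n^{-1/2}$. We have $|T\mathbf 1|=n^{1/4}$, whereas $|\sum_{k>n/2}Tb_k|\ge\sqrt n/2$. So $|P_{n/2}|\ge n^{1/4}/2$.

Write $\ell_2$ as the orthogonal sum of these blocks over all even $n\ge n_0$, and concatenate the systems. Define $\|x\|=\sup_k|x|_k$, where
$$|x|_k^2=(\zeta_k,x)^2+|x-(\zeta_k,x)d_k|^2=|x|^2+2(\zeta_k,x)(\zeta_k-d_k,x).$$
For large $n_0$, all the $|\cdot|_k$ are Hilbert norms within a factor $1+\epsilon$ of $|\cdot|$. Their parallelogram laws show that $\|\cdot\|$ is 2-uniformly convex.

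Moreover, $|d_j|_k=1$ for all $j,k$, and $|(\zeta_k,x)|\le\|x\|$. So the system is semi-orthogonal for $\|\cdot\|$, and it is complete and unstable. Lemma 2(2) and Proposition 1(b) now apply as in Theorem 3. □

**Corollary 1.** *A separable Banach space is isomorphic to a Hilbert space if and only if it has an equivalent norm that satisfies Assumption 1 and for which steepest descent with $\tau_n=1/(n+1)$ is bounded for every objective $\frac12\|Au\|^2$, with $A$ a bounded operator into $\ell_2$, and every starting point.*

**Proof.** For a Hilbert norm, use (13) with $\varphi=0$. The converse is Theorem 1. □

## 5. Conclusions

In the convergence theorems of [6], uniform convexity of the objective cannot be weakened to strict convexity together with the existence of a minimizer. In $\ell_p$ and $L_p$, $1<p<\infty$, $p\ne2$, each of the six rules already fails on a quadratic form. For diminishing steps, no renorming within Assumption 1 removes the failure, unless the space is isomorphic to a Hilbert space.

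Our operators are severely ill-conditioned, and we obtain no rate of growth for the iterates. We have not proved that constant steps or exact line search fail for a quadratic objective in *every* space covered by Theorem 1. It would also be interesting to determine which equivalent norms on $\ell_2$ give convergence for all least squares problems.

## 6. Appendix

**Proof of Lemma 1.** After discarding some iterates, we may assume that (1) always holds. Suppose that $f(u_n)-\min f\ge c>0$ for all $n$. Let $u^*$ be a minimizer, and put $r_n=\|u_0-u^*\|+\sum_{j<n}\alpha_j$.

Convexity gives $\|g_n\|\ge c/r_n$, and (1) gives $\sum\alpha_n\|g_n\|<\infty$. Hence $\sum\alpha_n/r_n<\infty$, so $r_n=r_0\prod_{j<n}(1+\alpha_j/r_j)$ is bounded. It follows that $u_n$ converges, that $\inf\|g_n\|>0$, and that $\sum\tau_n<\infty$. This settles the case $\sum\tau_n=\infty$.

For the Armijo rule, $\tau_n\to0$, so the trial length $\alpha_n/\rho$ was rejected for large $n$. But the mean value theorem and the continuity of $f'$ at $\lim u_n$ give
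$$\frac{f(u_n)-f(u_n-\rho^{-1}\alpha_ns_n)}{\rho^{-1}\alpha_n\|g_n\|}\to1>\sigma,$$
a contradiction. □

**Proof of Lemma 2, items 2 and 3.** For item 2, we may assume $\langle\zeta_k,s\rangle\ge0$. Then
$$\tfrac12\big(1+\langle\zeta_k,s\rangle\big)\le\|\tfrac12(s+d_k)\|\le1-c\|s-d_k\|^2 .$$
Since $|\langle\zeta_i,s\rangle|\le\|s-d_k\|$ for $i<k$, (4) follows.

For item 3, the Walsh functions are orthonormal and take the values $\pm1$. In any order they therefore form a complete semi-orthogonal system. Condition (4) follows from item 2 if $p<2$. If $p>2$, it follows with $K=2$ from $\|s\|_2\le\|s\|_p$ and Bessel's inequality.

For a finite set $J$ of Walsh functions, let $\Pi_J$ be the corresponding coordinate projection. If the $\Pi_J$ were uniformly bounded, so would be all sign changes of Walsh coefficients. Khintchine's inequality would then make the $L_p$ and $L_2$ norms equivalent on dyadic step functions, which is false.

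Since $\|\Pi_{J\cup J_0}-\Pi_J\|\le\#J_0$, the norms remain unbounded over the sets containing a given finite $J_0$. So there are increasing finite sets $J_m$ that exhaust the system and satisfy $\|\Pi_{J_m}\|\to\infty$. Choose an order in which each $J_m$ is an initial segment. Then $P_{\#J_m}=\mathrm{Id}-\Pi_{J_m}$, and the system is unstable. □
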